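# Affine-Invariant Bandit Linear Optimization with Low-rank Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial bandit linear optimization in $d$ dimensions when the loss vectors span an unknown subspace of dimension $r$. For every convex domain with the origin in its interior, and assuming only that the losses are bounded, we give an algorithm with regret $\widetilde O(\sqrt{rdT})$. This improves the general rate $d\sqrt T$ by a factor of $\sqrt{d/r}$. We prove a matching lower bound on the hypercube, up to logarithmic factors, for $r\ge5$ and $T\ge r^3d$. The algorithm rests on a procedure that tracks a subspace from one linear measurement per vector, with an error governed by Gaussian width instead of dimension.

## 1 Introduction

In bandit linear optimization, a learner repeatedly selects a point $\mathbf x_t$ from a convex body $\mathcal X\subseteq\mathbb R^d$ and is told a single number, its loss $\mathbf g_t^{\mathsf T}\mathbf x_t$. The vectors $\mathbf g_1,\dots,\mathbf g_T$ are chosen by an adversary, and the learner is judged by its expected regret

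$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\mathbf g_t^{\mathsf T}\mathbf x_t-\min_{\mathbf x\in\mathcal X}\sum_{t=1}^T\mathbf g_t^{\mathsf T}\mathbf x .$$

When all losses lie in $[-1,1]$, regret $\widetilde O(d\sqrt T)$ is attainable on every domain [4], and this rate is tight on the hypercube [5, 19]. Neither the assumption nor the bound refers to a system of coordinates.

Koren and Livni [13] worked under the same coordinate-free assumption with full information. Their Online Lazy Newton algorithm has regret $O(\sqrt{rT\log T})$, where $r$ is the rank of the loss vectors, although it is never told which subspace they span. It preconditions with the matrix $\sum_s\mathbf g_s\mathbf g_s^{\mathsf T}$, and a bandit learner sees none of the terms of this sum.

This suggests a question: *on a general domain, how much is low rank worth when only the value of the loss is observed?* One might suspect that it is worth nothing. If some linear function is constant and nonzero on $\mathcal X$, then losses of rank two can simulate any stochastic linear bandit with additive noise.

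We show that this obstruction disappears once the origin is an interior point of $\mathcal X$. Over such domains the worst-case minimax regret is

$$\widetilde\Theta\big(\sqrt{rdT}\big).$$

This is the geometric mean of the rate $r\sqrt T$, which is available when the subspace is known, and the rate $d\sqrt T$ for unstructured losses. Thus ignorance of the subspace, which costs at most a logarithmic factor with full information, costs a factor of about $\sqrt{d/r}$ with bandit feedback.

As an application, we obtain the minimax rate for a version of the low-rank experts problem in which the learner takes a signed position in each expert and observes only its total loss.

### 1.1 Related work

The low-rank model is due to Hazan et al. [9], and our starting point is its affine-invariant treatment in [13]. Both papers assume full information. For bandit feedback on general domains, we know of no earlier bound that improves on $\widetilde O(d\sqrt T)$ for adversarial losses of low rank. The Euclidean ball is a special case, since it admits regret $\widetilde O(\sqrt{dT})$ regardless of the rank [4].

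Shamir [19] showed that the position of the origin matters under bandit feedback. He also proved the $d\sqrt T$ lower bound for the solid hypercube, using noise of full rank. Our lower bound borrows his device of a noisy coordinate that the learner can switch off only by incurring regret.

Most work on "low-rank bandits" concerns a fixed unknown matrix of low rank observed with stochastic noise [10, 16]. Closer to our model, Khosravi and Huo [11] study a non-stationary stochastic problem whose parameter moves in an unknown subspace, and they pay a $T^{2/3}$ term to learn it. In Bandit PCA [14] the rewards are quadratic forms on the sphere. Blanchard et al. [3] recently found the rate there to be $\widetilde\Theta(r\sqrt{dT})$, where $r$ is the rank of each individual form. Estimating second moments from very few measurements per vector is common to those two papers and to compressive subspace estimation [2, 18].

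We use several known tools: exponential weights with optimal-design exploration [4], Gaussian smoothing of the leader [1], a set of experts that branches over time [8], the $\ell$-position of a convex body [6, 17], and Fisher-information arguments in the style of the van Trees inequality [7].

## 2 Setup and Main Results

Let $\mathcal X\subseteq\mathbb R^d$ be compact and convex, and let $T\ge2$. Before the game starts, the adversary chooses $\mathbf g_1,\dots,\mathbf g_T$ from the set

$$\mathcal G=\{\mathbf g:\ |\mathbf g^{\mathsf T}\mathbf x|\le1\ \text{ for all }\mathbf x\in\mathcal X\}.$$

We call the sequence *$r$-admissible* if its span has dimension at most $r$. The learner knows $\mathcal X$, $T$ and $r$, and may randomize. On round $t$ it observes the exact value $\mathbf g_t^{\mathsf T}\mathbf x_t$ and nothing else. The game is unchanged by the substitution $\mathbf g\mapsto A\mathbf g$, $\mathbf x\mapsto A^{-\mathsf T}\mathbf x$ for invertible $A$. As in [13], this is what we mean by affine invariance.

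**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|\mathbf x\|_A=\sqrt{\mathbf x^{\mathsf T}A\mathbf x}$. For a compact set $\mathcal K$, the support function is $h_{\mathcal K}(\mathbf z)=\max_{\mathbf x\in\mathcal K}\mathbf z^{\mathsf T}\mathbf x$. The Gaussian width is $\mathrm w(\mathcal K)=\mathbb E\,h_{\mathcal K}(\mathbf z)$ for $\mathbf z\sim N(0,I)$. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.1 Main Results

The first result bounds the regret of the algorithm in Section 3.

**Theorem 1.** *Suppose that the origin is an interior point of $\mathcal X$. There is an algorithm whose regret on every $r$-admissible sequence satisfies*

$$\mathrm{Regret}_T=O\big(\sqrt{rdT}\,\log^{5/2}T\big).$$

None of the three exponents can be improved.

**Theorem 2.** *Let $\mathcal X=[-1,1]^d$, $5\le r\le d$ and $T\ge r^3d$. For every algorithm there is an $r$-admissible sequence on which*

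$$\mathrm{Regret}_T=\Omega\big(\sqrt{rdT}/\log T\big).$$

The main ingredient of Theorem 1 is a guarantee for subspace tracking in which the ambient dimension does not appear.

**Theorem 3.** *Let $\mathcal G$ be a compact subset of the Euclidean unit ball with $0\in\mathcal G$ and $\mathrm w(\mathcal G)\le1$. Fix a sequence of at most $T$ vectors $\mathbf g_s\in\mathcal G$ of rank at most $r\le T$. On step $s$, give Algorithm 1 a fresh vector $\mathbf z_s\sim N(0,I)$ and the number $y_s=\mathbf g_s^{\mathsf T}P_s\mathbf z_s$, where $P_s$ is the projection it currently holds. Let $m$ be the final rank of $I-P$. Then*

$$\mathbb E\,m=O(r\log^4T),\qquad \mathbb E\sum_s\|P_s\mathbf g_s\|^2=O(r^2\log^5T).$$

### 2.2 Discussion

Since the origin is interior, the learner can measure $\mathbf g_t$ in any direction by playing a small multiple of that direction. Such a *probe* costs constant regret, so only a small fraction $p$ of the rounds can be probes.

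It is tempting to learn the subspace first and then exploit it. However, when $\mathcal G$ is a Euclidean ball, Theorem 3 allows about $r^2d$ probes on which a constant fraction of the loss vector is missed. Giving up on all the corresponding rounds would cost $pT+r^2d/p$. This is at least $r\sqrt{dT}$, which is no gain once $r\ge\sqrt d$.

Our algorithm therefore also competes on the part of the loss that the tracker has missed. The regret on this part is of order $\mathrm w(\mathcal X)/p$ times the square root of the total squared error. By Theorem 3, it is about $r\,\mathrm w(\mathcal X)\,\mathrm w(\mathcal G)/p$. The product of the two widths depends on the coordinates, and affine invariance lets us choose them. In the $\ell$-position the product is $O(d\log 2d)$ for every domain. The regret becomes $pT+\widetilde O(rd)/p$, which gives Theorem 1.

These results concern regret only. The algorithm takes exponential time, and we do not know whether the same rate can be reached in polynomial time.

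## 3 The Probe and Split Algorithm

By Lemma 6 below, we may choose coordinates in which

$$\mathrm w(\mathcal G)\le1,\qquad\max_{\mathbf g\in\mathcal G}\|\mathbf g\|\le1,\qquad \mathrm w(\mathcal X)\le\omega,\qquad\max_{\mathbf x\in\mathcal X}\|\mathbf x\|\le\omega,\tag{1}$$

where $\omega=O(d\log2d)$.

**The tracker.** Set

$$L=\lceil\log_2T\rceil+1,\qquad k=200rL,\qquad\tau=\frac{c_1}{4L},\qquad\eta=\frac{c_2\tau}{k},$$

where $c_1=\frac34e^{-8}$ and $c_2>0$ is a sufficiently small absolute constant.

The tracker works at the scales $a\in\{2^{-1},\dots,2^{-L}\}$. Let $\mathcal N_a$ be a maximal $(a/2)$-separated subset of $\mathcal G$ containing $0$. Let $\mathcal U_a$ be the set of $d\times k$ matrices with columns in $a^{-1}\mathcal N_a$. Each such matrix is a candidate description of the hidden subspace.

For an orthogonal projection $P$, define

$$Q_P(U)=PU(I+U^{\mathsf T}PU)^{-1}U^{\mathsf T}P=I-(I+PUU^{\mathsf T}P)^{-1}.$$

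This matrix has rank at most $k$ and satisfies $0\preceq Q_P(U)\preceq P$. It is a soft projection onto the part of the candidate that has not yet been learned. The tracker holds weights $\mu_a(U)$, and $\bar Q_a$ denotes the average of $Q_P(U)$ under the current normalized weights at scale $a$.

---

**Algorithm 1** Subspace tracker

**Initialize** $P=I$ and $\mu_a(U)=1/|\mathcal U_a|$ for all $a$ and $U$. Call *Test*.

**Update$(\mathbf z,y)$:** multiply every $\mu_a(U)$ by
$$\exp\Big(\eta\,\big(1-\cos(y/a)\big)\big(\mathbf z^{\mathsf T}Q_P(U)\mathbf z-\operatorname{Tr}Q_P(U)\big)\Big),$$
and then call *Test*.

**Test:** while some scale $a$ has $\|\bar Q_a\|>\tau$:

1. Let $\mathbf v$ be a top unit eigenvector of $\bar Q_a$.
2. Multiply each weight $\mu_a(U)$ of this scale by $\exp(-\mathbf v^{\mathsf T}Q_P(U)\mathbf v)$.
3. With probability $a^2$, *accept* $\mathbf v$ and set $P\leftarrow P-\mathbf v\mathbf v^{\mathsf T}$.

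---

A tested vector satisfies $P\mathbf v=\mathbf v$. Hence $P$ remains a projection, and the accepted vectors are orthonormal. At most $d$ vectors are accepted, and each test accepts with probability at least $4^{-L}$. The expected number of tests is therefore finite.

**The learner.** The learner covers $\mathcal X$ by weighted convex *cells*, starting with the single cell $\mathcal X$ of weight $1$. Cut $[-\omega,\omega]$ into $B=\lceil2\omega T\sqrt d\rceil$ closed intervals $J$ of equal length. Whenever the tracker accepts a vector $\mathbf v$, including during initialization, each cell $\mathcal C$ is *split* into the nonempty sets of the form $\{\mathbf x\in\mathcal C:\mathbf v^{\mathsf T}\mathbf x\in J\}$. Each piece receives a $1/B$ fraction of the weight of $\mathcal C$. Consequently,

$$\|(I-P)(\mathbf x-\mathbf x')\|\le1/T\quad\text{whenever }\mathbf x,\mathbf x'\text{ lie in one cell.}\tag{2}$$

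Inside a cell, then, only the residual $P\mathbf g_t$ matters. All cells share an estimate $\mathbf s$ of the negative cumulative residual. Each cell recommends its smoothed leader

$$\mathbf x(\mathcal C)=\nabla\Phi_{\mathcal C}(\mathbf s)\in\mathcal C,\qquad\text{where}\quad\Phi_{\mathcal C}(\mathbf s)=\mathbb E_{\boldsymbol\xi\sim N(0,I)}\,h_{\mathcal C}(\mathbf s+\sigma\boldsymbol\xi).$$

A linear bandit algorithm chooses among these recommendations. It explores with a distribution $\pi$ on $\mathcal X$ whose second moment matrix satisfies $\mathbf x^{\mathsf T}\Sigma_\pi^{-1}\mathbf x\le d$ for all $\mathbf x\in\mathcal X$. Such a distribution exists by the Kiefer–Wolfowitz theorem [12].

---

**Algorithm 2** Probe and Split

**Parameters:** $p=L^{5/2}\sqrt{rd/T}$, $\ \lambda=p/d$, $\ \sigma=rL^{5/2}$.

**Initialize** the tracker and the cells, and set $\mathbf s=0$.

**For** $t=1,\dots,T$, probe with probability $p$, and otherwise play.

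*Probe:*

1. Draw $\mathbf z_t\sim N(0,I)$ and choose $\mathbf x_t=c_tP\mathbf z_t$, with $c_t>0$ small enough that $\mathbf x_t\in\mathcal X$.
2. Compute $y_t=\mathbf g_t^{\mathsf T}\mathbf x_t/c_t$ and set $\mathbf s\leftarrow\mathbf s-y_t\mathbf z_t$.
3. Call Update$(\mathbf z_t,y_t)$, splitting the cells at each acceptance.

*Play:*

1. With probability $p$, draw $\mathbf x_t\sim\pi$. Otherwise draw a cell $\mathcal C$ in proportion to its weight and choose $\mathbf x_t=\mathbf x(\mathcal C)$.
2. Let $\Sigma_t$ be the second moment matrix of this mixture, and set $\hat{\mathbf g}_t=\Sigma_t^{-1}\mathbf x_t\,(\mathbf g_t^{\mathsf T}\mathbf x_t)$.
3. Multiply the weight of every cell $\mathcal C$ by $\exp(-\lambda\hat{\mathbf g}_t^{\mathsf T}\mathbf x(\mathcal C))$.

---

If $p>1/2$, the trivial bound $2T$ already proves Theorem 1. We therefore assume $p\le1/2$, which implies $rd\le T$.

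The estimate $\hat{\mathbf g}_t$ is formed in the ambient space, so it is unbiased however inaccurate the tracker may be. The learned subspace serves to keep the number of cells small.

## 4 Application: Low Rank Experts with Aggregate Feedback

Consider $N$ experts whose losses are driven by $r$ hidden factors. On each round the learner takes a position $x_t(i)\in[-1,1]$ in every expert, where a negative position is a bet against that expert. It observes only its total loss $\sum_ig_t(i)x_t(i)$. We normalize so that $\|\mathbf g_t\|_1\le1$. Theorems 1 and 2 give the following.

**Corollary 4.** *For $5\le r\le N$ and $T\ge r^3N$, the minimax regret of this game is $\widetilde\Theta(\sqrt{rNT})$.*

Without the rank assumption the rate is $\widetilde\Theta(N\sqrt T)$. Low rank thus reduces the number of rounds needed for a small average regret $\epsilon$ from about $N^2/\epsilon^2$ to about $rN/\epsilon^2$.

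The assumption on the origin cannot be weakened to $0\in\mathcal X$. This follows easily from a standard stochastic lower bound.

**Proposition 5.** *Let $d\ge2$, $T\ge d^2$, and $\mathcal X=\{(\alpha,\mathbf u)\in\mathbb R\times\mathbb R^{d-1}:\|\mathbf u\|_\infty\le\alpha\le1\}$. Every algorithm has regret $\Omega(d\sqrt T/\log T)$ on some $2$-admissible sequence.*

An arbitrarily small translation of this cone puts the origin in its interior. Theorem 1 then gives regret $\widetilde O(\sqrt{dT})$ at rank two.

## 5 Analysis

We start with the lemmas for the upper bounds. The first collects two classical facts. Part (a) is due to Figiel and Tomczak-Jaegermann, Lewis, and Pisier, and part (b) is Sudakov's inequality.

**Lemma 6** ([6]; [17], Chapters 2, 3 and 5)**.**

*(a) For every origin-symmetric convex body $\mathcal K\subseteq\mathbb R^d$ there is an invertible matrix $A$ such that $\mathrm w(A\mathcal K)\,\mathrm w((A\mathcal K)^\circ)=O(d\log2d)$, where $\circ$ denotes the polar body.*

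*(b) Every $a$-separated subset of a compact set $\mathcal K$ has log-cardinality $O(\mathrm w(\mathcal K)^2/a^2)$.*

To obtain (1), apply part (a) to $\mathcal G$ and rescale so that $\mathrm w(\mathcal G)=1/2$. Then use $\mathcal X\subseteq\mathcal G^\circ$, together with the fact that every point $\mathbf x$ of a symmetric set $\mathcal K$ satisfies $\sqrt{2/\pi}\,\|\mathbf x\|=\mathbb E|\mathbf z^{\mathsf T}\mathbf x|\le\mathrm w(\mathcal K)$. Part (b) gives

$$\log|\mathcal U_a|=O(k/a^2).\tag{3}$$

The next lemma shows that each scale has a good candidate. Its proof adapts the log-determinant argument of [13, Lemma 6] to vectors that have been rounded to a net.

**Lemma 7.** *In the setting of Theorem 3, every scale $a$ has a candidate $U_a\in\mathcal U_a$ with the following property. For every $s$ and every orthogonal projection $P$, the vector $\mathbf e=P\mathbf g_s$ satisfies*

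$$\mathbf e^{\mathsf T}Q_P(U_a)\mathbf e\ge\|\mathbf e\|^2-a^2.$$

*Proof.* Start with $A=I$. While some $\mathbf g=\mathbf g_s$ has $b:=\|\mathbf g\|_{A^{-1}}>a$, choose $\tilde{\mathbf g}\in\mathcal N_a$ with $\|\tilde{\mathbf g}-\mathbf g\|\le a/2$ and add $\tilde{\mathbf g}\tilde{\mathbf g}^{\mathsf T}/a^2$ to $A$.

Before such an update, $A\succeq I$ implies $\|\tilde{\mathbf g}-\mathbf g\|_{A^{-1}}\le b/2$. By the Sherman–Morrison formula, the update lowers $\mathbf g^{\mathsf T}A^{-1}\mathbf g$ by

$$\frac{(\mathbf g^{\mathsf T}A^{-1}\tilde{\mathbf g})^2}{a^2+\|\tilde{\mathbf g}\|_{A^{-1}}^2}\ge\frac{b^4/4}{b^2+9b^2/4}=\frac{b^2}{13}.$$

Let the columns of $V$ be an orthonormal basis for the span of the sequence. The quadratic form $V^{\mathsf T}A^{-1}V$ does not increase in any direction, and in one direction it is multiplied by at most $12/13$. Its determinant is therefore multiplied by at most $12/13$.

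After $j$ updates we have $A\preceq(1+j4^L)I$, and so $(12/13)^j\ge(1+j4^L)^{-r}$. Since $r\le2^L$, this fails for $j=k=200rL$. The process thus stops after fewer than $k$ updates.

Let $U_a$ have the chosen vectors $\tilde{\mathbf g}/a$ as columns, padded with zeros. Then

$$\mathbf e^{\mathsf T}(I-Q_P(U_a))\mathbf e=\min_{\mathbf c}\big\{\|\mathbf c\|^2+\|P(\mathbf g_s-U_a\mathbf c)\|^2\big\}\le\min_{\mathbf c}\big\{\|\mathbf c\|^2+\|\mathbf g_s-U_a\mathbf c\|^2\big\}=\|\mathbf g_s\|_{A^{-1}}^2\le a^2.\quad\square$$

**Lemma 8.** *Let $0\preceq Q\preceq I$ have rank at most $k$, let $\mathbf z\sim N(0,I)$, and set $Y=(1-\cos(\mathbf e^{\mathsf T}\mathbf z/a))(\mathbf z^{\mathsf T}Q\mathbf z-\operatorname{Tr}Q)$. For $0<\eta\le1/(32\sqrt k)$,*

$$\mathbb EY=e^{-\|\mathbf e\|^2/2a^2}\,\frac{\mathbf e^{\mathsf T}Q\mathbf e}{a^2},\qquad\mathbb Ee^{\eta Y}\le1+\eta\,\mathbb EY+O\Big(\frac{\eta^2k\|\mathbf e\|^2}{a^2}\Big).$$

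*Proof.* Gaussian integration by parts gives $\mathbb E[\phi(\mathbf z)(\mathbf z\mathbf z^{\mathsf T}-I)]=\mathbb E\nabla^2\phi(\mathbf z)$. Taking $\phi(\mathbf z)=1-\cos(\mathbf e^{\mathsf T}\mathbf z/a)$ proves the first claim.

Let $Z=\mathbf z^{\mathsf T}Q\mathbf z-\operatorname{Tr}Q$. Diagonalizing $Q$ shows that $\mathbb Ee^{uZ}\le e^{2u^2k}$ for $|u|\le1/4$. Hence $\mathbb Ee^{|Z|/(4\sqrt k)}\le3$, and therefore $\mathbb E[Z^4e^{4\eta|Z|}]=O(k^2)$.

We have $|Y|\le2|Z|$ and $Y^2\le(\mathbf e^{\mathsf T}\mathbf z/a)^2Z^2$. The Cauchy–Schwarz inequality now gives $\mathbb E[Y^2e^{\eta|Y|}]=O(k\|\mathbf e\|^2/a^2)$. The second claim follows from $e^u\le1+u+u^2e^{|u|}$. $\square$

The Hessian bound in the next proof is from [1].

**Lemma 9.** *Let $\mathcal C\subseteq\mathcal X$ be nonempty, compact and convex, and let $\mathbf z\sim N(0,I)$. For all $\mathbf s$ and $\mathbf e$,*

$$\mathbb E\,\Phi_{\mathcal C}(\mathbf s-\mathbf z\mathbf z^{\mathsf T}\mathbf e)\le\Phi_{\mathcal C}(\mathbf s)-\mathbf e^{\mathsf T}\nabla\Phi_{\mathcal C}(\mathbf s)+\frac{4\omega\|\mathbf e\|^2}{\sigma}.$$

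*Proof.* Consider the convex function $D(\mathbf v)=\Phi_{\mathcal C}(\mathbf s+\mathbf v)-\Phi_{\mathcal C}(\mathbf s)-\mathbf v^{\mathsf T}\nabla\Phi_{\mathcal C}(\mathbf s)$.

At any point $\mathbf s'$, the Hessian of $\Phi_{\mathcal C}$ equals $\sigma^{-1}\mathbb E[\nabla h_{\mathcal C}(\mathbf s'+\sigma\boldsymbol\xi)\boldsymbol\xi^{\mathsf T}]$. It is positive semidefinite, and its trace is at most $\omega/\sigma$ because $\nabla h_{\mathcal C}\in\mathcal C$ almost everywhere. Thus $D(\mathbf v)\le\omega\|\mathbf v\|^2/(2\sigma)$.

For a constant $c$, subadditivity of $h_{\mathcal C}$ also gives

$$\mathbb ED(c\mathbf z)=\mathbb Eh_{\mathcal C}\big(\mathbf s+\sqrt{\sigma^2+c^2}\,\boldsymbol\xi\big)-\mathbb Eh_{\mathcal C}(\mathbf s+\sigma\boldsymbol\xi)\le\big(\sqrt{\sigma^2+c^2}-\sigma\big)\omega\le\frac{\omega c^2}{2\sigma}.$$

Assume $\mathbf e\ne0$ and write $\mathbf z=\gamma\mathbf e/\|\mathbf e\|+\mathbf z'$, where $\mathbf z'\perp\mathbf e$ is independent of $\gamma\sim N(0,1)$. By Jensen's inequality, $\mathbb ED(c\mathbf z')\le\mathbb ED(c\mathbf z)$ for every constant $c$. Since $\mathbf z\mathbf z^{\mathsf T}\mathbf e=\gamma^2\mathbf e+\gamma\|\mathbf e\|\mathbf z'$, we conclude that

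$$\mathbb ED(-\mathbf z\mathbf z^{\mathsf T}\mathbf e)\le\tfrac12\mathbb ED(-2\gamma^2\mathbf e)+\tfrac12\mathbb ED(-2\gamma\|\mathbf e\|\mathbf z')\le\frac{\omega\|\mathbf e\|^2}{\sigma}\,\mathbb E[\gamma^4+\gamma^2]=\frac{4\omega\|\mathbf e\|^2}{\sigma}.\quad\square$$

We can now analyze the tracker, and then the learner.

*Proof of Theorem 3.* Let $\mathbf e_s=P_s\mathbf g_s$ and $\mathcal E=\mathbb E\sum_s\|\mathbf e_s\|^2$. Let $\mathcal E_a$ be the contribution to $\mathcal E$ of the steps with $2a<\|\mathbf e_s\|\le4a$. These ranges cover $(1/T,1]$, so

$$\mathcal E\le1+\sum_a\mathcal E_a.$$

Fix a scale $a$. Let $N_a$ and $m_a$ count its tests and acceptances, so that $\mathbb Em_a=a^2\,\mathbb EN_a$. We compare the total weight $M_a=\sum_U\mu_a(U)$ with the weight of the candidate $U_a$ from Lemma 7.

*The total weight.* At every call to Update we have $\|\bar Q_a\|\le\tau$. By Jensen's inequality and Lemma 8, the reweighting in that call increases $\log M_a$, in conditional expectation, by at most

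$$\big(\eta\tau+O(\eta^2k)\big)\frac{\|\mathbf e_s\|^2}{a^2}\le\frac{2\eta\tau\|\mathbf e_s\|^2}{a^2},$$

provided $c_2$ is small enough. A test at scale $a$ lowers $\log M_a$ by at least $\tau/2$, because $e^{-u}\le1-u/2$ on $[0,1]$ and $\mathbf v^{\mathsf T}\bar Q_a\mathbf v>\tau$. At the end, therefore,

$$a^2\,\mathbb E\log M_a\le2\eta\tau\mathcal E-\frac\tau2\,\mathbb Em_a.\tag{4}$$

*The weight of $U_a$.* Let $\psi=\log\det(I+U_a^{\mathsf T}PU_a)\ge0$. By Hadamard's inequality, its initial value is at most $k\log(1+4^L)\le2kL$. By the matrix determinant lemma, accepting $\mathbf v$ at any scale changes $\psi$ by

$$\log\big(1-\mathbf v^{\mathsf T}Q_P(U_a)\mathbf v\big)\le-\mathbf v^{\mathsf T}Q_P(U_a)\mathbf v.$$

So the penalties $\mathbf v^{\mathsf T}Q_P(U_a)\mathbf v$ of the accepted tests sum to at most $2kL$. A test at scale $a$ is accepted by a fresh coin of bias $a^2$. Hence the expected sum of the penalties of *all* tests at that scale is at most $2kL/a^2$.

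By Lemmas 7 and 8, the reweighting in Update changes $\log\mu_a(U_a)$ by an amount with nonnegative conditional expectation. This expectation is at least $c_1\eta\|\mathbf e_s\|^2/a^2$ when $2a<\|\mathbf e_s\|\le4a$. Using (3) for the initial weight, we get

$$a^2\,\mathbb E\log\mu_a(U_a)\ge c_1\eta\,\mathcal E_a-O(kL).\tag{5}$$

*Conclusion.* Since $\mu_a(U_a)\le M_a$, inequalities (4) and (5) give

$$c_1\eta\,\mathcal E_a+\frac\tau2\,\mathbb Em_a\le2\eta\tau\mathcal E+O(kL).$$

Summing over the $L$ scales and using $2\tau L=c_1/2$ yields

$$\frac{c_1\eta}{2}\,\mathcal E+\frac\tau2\,\mathbb Em=O(kL^2).$$

Thus $\mathbb Em=O(kL^3)=O(rL^4)$ and $\mathcal E=O(k^2L^3)=O(r^2L^5)$. $\square$

*Proof of Theorem 1.* Let $P_t$, $\mathbf s_t$ and $\mathbf x_t(\mathcal C)$ denote the values at the start of round $t$. Let $\nu_t$ be the normalized cell weights, and set $\mathbf e_t=P_t\mathbf g_t$. The set of probing rounds is independent of the Gaussian vectors and of the tracker's coins. Conditioning on this set and applying Theorem 3 gives

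$$\mathbb Em=O(rL^4),\qquad p\,\mathbb E\sum_{t=1}^T\|\mathbf e_t\|^2=O(r^2L^5).\tag{6}$$

Let $\mathbf x^\star$ be a best point in hindsight. At each split, follow the first piece that contains $\mathbf x^\star$. This defines nested cells $\mathcal C_t^\star\ni\mathbf x^\star$, each determined before round $t$. Put $\mathbf x_t^\star=\mathbf x_t(\mathcal C_t^\star)$.

*Regret inside the best cell.* The potential $\Psi_t=\Phi_{\mathcal C_t^\star}(\mathbf s_t)-\mathbf s_t^{\mathsf T}\mathbf x^\star$ is nonnegative, and $\Psi_1\le\sigma\omega$. Shrinking the cell cannot increase it. A probe subtracts $\mathbf z_t\mathbf z_t^{\mathsf T}\mathbf e_t$ from $\mathbf s_t$, so Lemma 9 gives

$$\mathbb E[\Psi_{t+1}-\Psi_t]\le p\,\mathbb E\Big[-\mathbf e_t^{\mathsf T}(\mathbf x_t^\star-\mathbf x^\star)+\frac{4\omega\|\mathbf e_t\|^2}{\sigma}\Big].$$

By (1) and (2), $|(\mathbf g_t-\mathbf e_t)^{\mathsf T}(\mathbf x_t^\star-\mathbf x^\star)|\le1/T$. Summing over $t$, and using (6) and $\omega=O(dL)$, we obtain

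$$\mathbb E\sum_{t=1}^T\mathbf g_t^{\mathsf T}(\mathbf x_t^\star-\mathbf x^\star)\le1+\frac\omega p\Big(\sigma+\frac{O(r^2L^5)}{\sigma}\Big)=O\Big(\frac{rdL^{7/2}}p\Big).\tag{7}$$

The same sum restricted to the playing rounds has $1-p$ times this expectation, so it obeys the same bound.

*Regret against the best cell.* In a playing round, $\hat{\mathbf g}_t$ is conditionally unbiased. Since $\Sigma_t\succeq p\Sigma_\pi$, we have $\lambda|\hat{\mathbf g}_t^{\mathsf T}\mathbf x|\le1$ on $\mathcal X$. Conditionally on the past, we also have

$$\mathbb E\sum_{\mathcal C}\nu_t(\mathcal C)\big(\hat{\mathbf g}_t^{\mathsf T}\mathbf x_t(\mathcal C)\big)^2\le\sum_{\mathcal C}\nu_t(\mathcal C)\,\|\mathbf x_t(\mathcal C)\|^2_{\Sigma_t^{-1}}\le\frac d{1-p}\le2d.$$

Splitting does not increase the total weight. The final weight of the best cell is $B^{-m}\exp(-\lambda\sum_{\rm play}\hat{\mathbf g}_t^{\mathsf T}\mathbf x_t^\star)$. Comparing the two, and using $e^{-u}\le1-u+u^2$ for $|u|\le1$, gives

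$$\mathbb E\sum_{\rm play}\Big(\sum_{\mathcal C}\nu_t(\mathcal C)\,\mathbf g_t^{\mathsf T}\mathbf x_t(\mathcal C)-\mathbf g_t^{\mathsf T}\mathbf x_t^\star\Big)\le\frac{\mathbb Em\cdot\log B}{\lambda}+2\lambda dT=O\Big(\frac{rdL^5}{p}\Big)+2pT,\tag{8}$$

where we used $\log B=O(L)$.

Probes and draws from $\pi$ cost at most $4pT$ more in expectation. Adding (7) and (8), the regret is $O(pT+rdL^5/p)=O(L^{5/2}\sqrt{rdT})$. $\square$

We turn to the lower bound. Its difficulty is that low-rank noise vanishes in many directions, so a single observation can carry unbounded information. Part (b) of the next lemma is a form of Hardy's inequality. It says that the learner can pick a nearly noiseless direction only if it already has much information in that direction.

**Lemma 10.** *Let $q\ge3$ and $\delta>0$. Let $(\boldsymbol\theta,W)\in\mathbb R^n\times\mathbb R^{n\times q}$ have a density $\varphi$ equal to the standard Gaussian density times a smooth, positive, bounded function whose logarithm has a polynomially bounded gradient. Define the $n\times n$ matrix*

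$$F=\delta I+\mathbb E\Big[(\nabla_{\boldsymbol\theta}\log\varphi)(\nabla_{\boldsymbol\theta}\log\varphi)^{\mathsf T}+\frac\delta q(\nabla_W\log\varphi)(\nabla_W\log\varphi)^{\mathsf T}\Big].$$

*(a) We have $\operatorname{Tr}\operatorname{Cov}(\boldsymbol\theta)\ge n-\log\det F$.*

*(b) For every $\mathbf u\ne0$ and $\epsilon>0$,*
$$\mathbf u^{\mathsf T}F^{-1}\mathbf u\cdot\mathbb E\,\frac1{\|W^{\mathsf T}\mathbf u\|^2+\epsilon}\le\frac9{\delta q}.$$

*Proof.* The assumptions justify the integrations by parts below.

(a) We have $\mathbb E[(\boldsymbol\theta-\mathbb E\boldsymbol\theta)(\nabla_{\boldsymbol\theta}\log\varphi)^{\mathsf T}]=-I$. As in the Cramér–Rao inequality, Cauchy–Schwarz then gives $\operatorname{Cov}(\boldsymbol\theta)\succeq F^{-1}$. Apply $1/x\ge1-\log x$ to the eigenvalues of $F$.

(b) Put $\mathbf v=W^{\mathsf T}\mathbf u$, $R=\|\mathbf v\|^2+\epsilon$ and $\mathbf a=F^{-1}\mathbf u/(\mathbf u^{\mathsf T}F^{-1}\mathbf u)$. Since $\mathbf a^{\mathsf T}\mathbf u=1$, the vector field $W\mapsto\mathbf a\mathbf v^{\mathsf T}/R$ has divergence $q/R-2\|\mathbf v\|^2/R^2\ge(q-2)/R$. Therefore

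$$(q-2)\,\mathbb E\frac1R\le-\mathbb E\,\frac{\mathbf a^{\mathsf T}(\nabla_W\log\varphi)\mathbf v}{R}\le\sqrt{\frac q\delta\,\mathbf a^{\mathsf T}F\mathbf a}\;\sqrt{\mathbb E\frac1R}.$$

The claim follows from $\mathbf a^{\mathsf T}F\mathbf a=1/(\mathbf u^{\mathsf T}F^{-1}\mathbf u)$ and $q-2\ge q/3$. $\square$

*Proof of Theorem 2.* Let $n=d-1$ and $q=r-2$, so that $3\le q\le n$ and $nq\ge12$. Rescale the cube to $[-1,1]\times[-n^{-1/2},n^{-1/2}]^n$ and write $\mathbf x_t=(\alpha_t,\mathbf u_t)$. Then $\|\mathbf u_t\|\le1$. Set

$$\delta=\frac1{24},\qquad\beta=\frac{\sqrt\delta}q,\qquad\rho=\kappa\sqrt{\frac{q^3n}T}\le\kappa,$$

where $\kappa\le1/2$ is a small absolute constant.

Draw $\boldsymbol\theta\in\mathbb R^n$ and $W\in\mathbb R^{n\times q}$ with independent standard Gaussian entries. On each round, independently draw a standard logistic variable $\zeta_t$, a bit $b_t\sim\mathrm{Bernoulli}(\rho)$, and standard Gaussian vectors $\boldsymbol\xi_t\in\mathbb R^q$ and $\boldsymbol\xi_t'\in\mathbb R^n$. For $\varepsilon\in[0,1]$, let

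$$\mathbf g_t=-(1+\zeta_t,\ b_t\mathbf h_t),\qquad\mathbf h_t=\frac{\beta\boldsymbol\theta}{\sqrt n}+\frac{W\boldsymbol\xi_t+\varepsilon\boldsymbol\xi_t'}{\sqrt{nq}}.$$

When $\varepsilon=0$, the rank is at most $q+2=r$. The expected regret against the point $\mathbf x^\circ=(1,\operatorname{sign}(\boldsymbol\theta)/\sqrt n)$ is

$$\mathcal R=\sum_{t=1}^T\mathbb E[1-\alpha_t]+\frac{\rho\beta}{\sqrt n}\sum_{t=1}^T\mathbb E\Big[\frac{\|\boldsymbol\theta\|_1}{\sqrt n}-\boldsymbol\theta^{\mathsf T}\mathbf u_t\Big],\tag{9}$$

and every term is nonnegative. We first bound $\mathcal R$ for $\varepsilon>0$. We then pass to $\varepsilon=0$, and finally make the losses bounded.

*Step 1: an information recursion.* Call a round *costly* if $\alpha_t\le1/2$, and let $K$ be the expected number of costly rounds. On these rounds, also reveal $\zeta_t$ and $b_t$. Let $\mathbb E_t$ condition on the learner's random seed and on everything revealed through round $t$. Let $\varphi_t$ be the posterior density of $(\boldsymbol\theta,W)$.

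A round with $\mathbf u_t=0$ leaves the posterior unchanged. Otherwise, given the parameters and the past, $Z=\mathbf u_t^{\mathsf T}\mathbf h_t$ has law $N(\mu,s^2)$, where

$$\mu=\frac{\beta\,\boldsymbol\theta^{\mathsf T}\mathbf u_t}{\sqrt n},\qquad s^2=\frac{\|W^{\mathsf T}\mathbf u_t\|^2+\varepsilon^2\|\mathbf u_t\|^2}{nq}.$$

The likelihood $\ell_t$ of the new observation depends on the parameters only through $\mu$ and $s$. It is described in Step 2. Since $\varepsilon>0$, that description shows that $\varphi_t$ satisfies the hypotheses of Lemma 10. Let $F_t$ be the corresponding matrix, so that $F_0=(1+2\delta)I$.

The score of $\varphi_t$ is the score of $\varphi_{t-1}$ plus the score of $\ell_t$. The latter has mean zero given the past and the parameters, so the cross terms in $\mathbb E_{t-1}F_t$ vanish. Moreover,

$$\nabla_{\boldsymbol\theta}\mu=\frac{\beta\mathbf u_t}{\sqrt n},\qquad\nabla_Ws=\frac{\mathbf u_t\mathbf u_t^{\mathsf T}W}{nqs},\qquad\|W^{\mathsf T}\mathbf u_t\|^2\le nqs^2.$$

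Writing $\mathcal I_t=(\partial_\mu\log\ell_t)^2+(\partial_s\log\ell_t)^2$, we obtain

$$\mathbb E_{t-1}F_t\preceq F_{t-1}+\frac\delta{nq^2}\,\mathbb E_{t-1}[\mathcal I_t]\;\mathbf u_t\mathbf u_t^{\mathsf T}.$$

By concavity of $\log\det$,

$$\mathbb E_{t-1}\log\det F_t-\log\det F_{t-1}\le\frac\delta{nq^2}\,\mathbb E_{t-1}[\mathcal I_t]\;\mathbf u_t^{\mathsf T}F_{t-1}^{-1}\mathbf u_t.\tag{10}$$

*Step 2: the information in one round.* A costly round reveals $Z$ if $b_t=1$, and nothing about the parameters otherwise. Given the parameters and the past, $\mathcal I_t$ therefore has mean $3\rho/s^2$. By Lemma 10(b), the right side of (10) is at most $27\rho/q^2$.

In any other round, the observation is equivalent to $y=\alpha_t\zeta_t+b_tZ$. Let $f$ be the density of $\alpha_t\zeta_t$, and write $Z=\mu+s\gamma$ with $\gamma\sim N(0,1)$. Then

$$\ell_t=(1-\rho)f(y)+\rho\,\mathbb E_\gamma f(y-\mu-s\gamma)\ge f(y)/2.$$

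Since $\alpha_t>1/2$, we have $|f'|\le2f$, and hence $|f'(y-Z)|\le2e^{2|Z|}f(y)$. Using $2s|\gamma|\le\frac52s^2+\frac25\gamma^2$, we get

$$|\partial_\mu\ell_t|+|\partial_s\ell_t|\le2\rho f(y)\,\mathbb E_\gamma\big[(1+|\gamma|)e^{2|Z|}\big]=O\big(\rho f(y)\,e^{2|\mu|+5s^2/2}\big).$$

Given the parameters and the past, the mean of $\mathcal I_t$ is thus $O(\rho^2\Gamma)$, where

$$\Gamma=\exp\Big(\frac{4\|\boldsymbol\theta\|}{\sqrt n}+\frac{5\|W\|_F^2}{nq}\Big).$$

The variable $\Gamma$ does not depend on the action, and $\mathbb E\Gamma=O(1)$ because $nq\ge12$. Also $\mathbf u_t^{\mathsf T}F_{t-1}^{-1}\mathbf u_t\le1/\delta$. Altogether, these rounds contribute $O(T\rho^2/(nq^2))=O(\kappa^2q)$ to the expected sum of (10). For small $\kappa$ this is at most $n/12$.

Since $\log\det F_0\le n/12$, Lemma 10(a) now gives, for every $t$,

$$\mathbb E\|\mathbb E_t\boldsymbol\theta\|^2=n-\mathbb E\operatorname{Tr}\operatorname{Cov}_t(\boldsymbol\theta)\le\mathbb E\log\det F_t\le\frac n6+\frac{27\rho K}{q^2}.\tag{11}$$

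*Step 3: the regret.* If $K\ge nq^2/(324\rho)$, the first sum in (9) is at least $K/2\ge\sqrt{qnT}/(648\kappa)$.

Otherwise (11) is at most $n/4$, so $\mathbb E[\boldsymbol\theta^{\mathsf T}\mathbf u_t]\le\mathbb E\|\mathbb E_{t-1}\boldsymbol\theta\|\le\sqrt n/2$. Since $\mathbb E\|\boldsymbol\theta\|_1=n\sqrt{2/\pi}$, the second part of (9) is then at least $\rho\beta T/4=\kappa\sqrt{\delta qnT}/4$.

In both cases $\mathcal R=\Omega(\sqrt{rdT})$, uniformly in $\varepsilon>0$.

*Step 4: passing to $\varepsilon=0$.* Call round $t$ *regular* if $\mathbf u_t=0$ or $W^{\mathsf T}\mathbf u_t\ne0$. For $\varepsilon>0$ every round is almost surely regular, because the posterior has a density.

Consider a regular round, and condition on the parameters and the past. The law of the observation at $\varepsilon=0$ is absolutely continuous with respect to its law at each $\varepsilon>0$. It is also the limit of these laws in total variation as $\varepsilon\to0$.

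By induction on $t$, the same two statements hold for the joint law of the parameters and the history. Indeed, absolute continuity through round $t-1$ makes round $t$ almost surely regular at $\varepsilon=0$ as well. The integrand in (9) is a function of $\boldsymbol\theta$ and the history, bounded by $2T(1+\|\boldsymbol\theta\|)$. The bound on $\mathcal R$ therefore holds at $\varepsilon=0$.

*Step 5: bounded losses.* Take $\varepsilon=0$. Given an algorithm, extend it arbitrarily to histories that no admissible sequence produces. Run it on $\mathbf g_t/\Lambda$, where $\Lambda$ is a large constant multiple of $\log T$.

On the domain, $|\mathbf g_t^{\mathsf T}\mathbf x|\le G_t:=1+|\zeta_t|+\|\mathbf h_t\|$. The variable $\|W\boldsymbol\xi_t\|/\sqrt{nq}$ is distributed as a product of independent variables $\chi_n/\sqrt n$ and $\chi_q/\sqrt q$. Hence $\mathbb Ee^{cG_t}\le2$ for an absolute constant $c>0$.

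The event $\max_tG_t>\Lambda$ thus has probability at most $2Te^{-c\Lambda}$. By Cauchy–Schwarz, it contributes $O(T^{3/2}e^{-c\Lambda/2})\le\mathcal R/2$ to $\mathbb E\sum_t\mathbf g_t^{\mathsf T}(\mathbf x_t-\mathbf x^\circ)$. Outside this event the scaled sequence is $r$-admissible. The sequence is independent of the learner's seed, so some admissible realization has regret at least $\mathcal R/(2\Lambda)$. $\square$

*Proof of Proposition 5.* Let $n=d-1$. We use [15, Theorem 24.1], which concerns the stochastic linear bandit on $[-1,1]^n$ with standard Gaussian noise. It states that every policy has regret $\Omega(n\sqrt T)$ for some parameter $\boldsymbol\theta\in\{\pm T^{-1/2}\}^n$.

Take $\mathbf g_t=(\zeta_t,\boldsymbol\theta)$ with independent $\zeta_t\sim N(0,1)$. This sequence has rank at most two. Every point of the cone has the form $(\alpha,\alpha\mathbf u)$ with $\alpha\in[0,1]$ and $\mathbf u\in[-1,1]^n$. Its feedback can be computed from $\boldsymbol\theta^{\mathsf T}\mathbf u+\zeta_t$, so the learner defines a policy for the stochastic problem.

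Against the point $(1,-\operatorname{sign}\boldsymbol\theta)$, the expected regret of such an action is

$$\|\boldsymbol\theta\|_1+\alpha\,\boldsymbol\theta^{\mathsf T}\mathbf u\ge\tfrac12\big(\|\boldsymbol\theta\|_1+\boldsymbol\theta^{\mathsf T}\mathbf u\big),$$

which is half the regret of $\mathbf u$ in the stochastic problem. Finally, $\|\boldsymbol\theta\|_1\le1$, so the scaling argument of Step 5 applies. $\square$

## References

[1] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. In *Conference on Learning Theory*, 2014.

[2] M. Azizyan, A. Krishnamurthy, and A. Singh. Extreme compressive sampling for covariance estimation. *IEEE Transactions on Information Theory*, 64(12), 2018.

[3] M. Blanchard, D. Ostrovskii, and A. Saha. Bandit PCA with minimax optimal regret. *arXiv:2607.10936*, 2026.

[4] S. Bubeck, N. Cesa-Bianchi, and S. M. Kakade. Towards minimax policies for online linear optimization with bandit feedback. In *Conference on Learning Theory*, 2012.

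[5] V. Dani, T. P. Hayes, and S. M. Kakade. The price of bandit information for online optimization. In *Advances in Neural Information Processing Systems*, 2007.

[6] T. Figiel and N. Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. *Israel Journal of Mathematics*, 33, 1979.

[7] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[8] E. Gofer, N. Cesa-Bianchi, C. Gentile, and Y. Mansour. Regret minimization for branching experts. In *Conference on Learning Theory*, 2013.

[9] E. Hazan, T. Koren, R. Livni, and Y. Mansour. Online learning with low rank experts. In *Conference on Learning Theory*, 2016.

[10] K.-S. Jun, R. Willett, S. Wright, and R. Nowak. Bilinear bandits with low-rank structure. In *International Conference on Machine Learning*, 2019.

[11] H. Khosravi and X. Huo. Catching a moving subspace: Low-rank bandits beyond stationarity. *arXiv:2605.20269*, 2026.

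[12] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

[13] T. Koren and R. Livni. Affine-invariant online optimization and the low-rank experts problem. In *Advances in Neural Information Processing Systems*, 2017.

[14] W. Kotłowski and G. Neu. Bandit principal component analysis. In *Conference on Learning Theory*, 2019.

[15] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[16] Y. Lu, A. Meisami, and A. Tewari. Low-rank generalized linear bandit problems. In *International Conference on Artificial Intelligence and Statistics*, 2021.

[17] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[18] A. Saad-Falcon, B. Ancelin, and J. Romberg. Global convergence of adaptive sensing for principal eigenvector estimation. *arXiv:2505.10882*, 2025.

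[19] O. Shamir. On the complexity of bandit linear optimization. In *Conference on Learning Theory*, 2015.
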